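\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\normal}{\mathsf{normal}}
\newcommand{\Comp}{\mathsf{Comp}_{\mathsf{R}}}

\title{The adaptive complexity of well-conditioned log-concave sampling
stays logarithmic at exponentially small error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive complexity of a sampling problem counts the rounds needed when a
round may contain polynomially many queries. The main theorem of Zhou, Wang and
Sugiyama (ICLR 2025) asserts that, for $1$-strongly convex and $2$-smooth
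potentials on $\R^d$, total variation error $c^d$ requires almost $d$ rounds.
We set out to simplify its proof, but no proof is possible: the theorem is false
as stated. In the same model, $O(\log d)$ rounds of $O(d^7)$ value queries reach
error $c^d$, and $O(\log d)$ rounds of polynomial size reach any error
$\exp(-\poly(d))$. We then give a short proof of a corrected theorem. The claimed
bound holds if $\log(1/\eps)$ is superpolynomial in $d$, where $\eps$ is the error.
It also holds at error $c^d$ for samplers that run a prescribed number of rounds
with $O(\log^2 d)$ queries each. All proofs are elementary and self-contained.
\end{abstract}

\section{Introduction}

Suppose that a convex function $f:\R^d\to\R$ is available through an oracle, and
that we want a random point with density close to $\pi_f\propto e^{-f}$. If many
queries can be answered at once, the natural cost is the number of rounds. For
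well-conditioned $f$, parallel Langevin methods reach total variation error $\eps$
in $O(\log^2(d/\eps))$ rounds \cite{ACV24}, and even in $O(\log(d/\eps))$ rounds
\cite{ZS25}. Dogariu \cite{Dog26} proved that $\Omega(\log d)$ rounds of polynomial
size are necessary already at constant error.

Is the term $\log(1/\eps)$ necessary too? The main theorem of Zhou, Wang and
Sugiyama \cite[Theorem 4.1]{ZWS25} says that it is: error $c^d$ should need
$\widetilde\Omega(d)$ rounds. Our aim was a simpler proof of that theorem.
\textbf{We do not give one, because the statement is false.} We refute it and
prove a corrected version. Table~\ref{tab} summarizes the outcome.

\paragraph{Upper bound for strongly log-concave samplers.}
Let $f$ be $1$-strongly convex and $2$-smooth, with a known minimizer or a warm
start. We construct a sampler with error $\eps$ that uses
$O(\log(d+\log(1/\eps)))$ rounds, each with $\poly(d,\log(1/\eps))$ value queries
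(Theorem~\ref{thm:upper}). These bounds hold on every run. They contradict
\cite[Theorem 4.1]{ZWS25} for every constant $c\in(0,1)$.
Section~\ref{sec:existing} identifies the invalid step in the published proof.

\paragraph{Corrected lower bound.}
Error $\eps$ requires $\Omega(\log(1/\eps)/\log\log(1/\eps))$ queries
\emph{in total} (Theorem~\ref{thm:lower}). This recovers the claimed number of
rounds when the rounds are small, or when $\eps$ is below $\exp(-\poly(d))$ for
every polynomial. So accuracy does cost queries, but those queries can be made in
parallel.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Rounds needed for $1$-strongly convex, $2$-smooth potentials. In the last
row the number of rounds is prescribed in advance.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Error $\eps$ & Queries per round & Claimed in \cite{ZWS25} & Proved here\\
\hline
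$c^d$, or $\exp(-d^k)$ for fixed $k\ge1$ & $\poly(d)$ & $\widetilde\Omega(d)$
 & $O(\log d)$ (Corollary~\ref{cor:false})\\
$\exp(-d^{\omega(1)})$ & $\poly(d)$ & $\widetilde\Omega(d)$
 & $d^{\omega(1)}$ (Corollary~\ref{cor:true})\\
$O(c^d)$ & $O(\log^2 d)$ & $\widetilde\Omega(d)$
 & $\Omega(d/\log^3 d)$ (Corollary~\ref{cor:true})\\
\hline
\end{tabular}
\end{table}

\paragraph{Comparison with other bounds.}
Our upper bound matches Dogariu's $\Omega(\log d)$, so the order of the adaptive
complexity is the same at constant error and at error $\exp(-\poly(d))$. The closest
algorithms are Fill's perfect sampler \cite{Fill98,FMMR00} and the path-space
rejection sampler of Chen, Chewi, Rakhlin and Zhang \cite{CCRZ26}; we discuss both in
Section~\ref{sec:overview}. For total queries, the Gaussian lower bound of Zhou and
Suzuki \cite{ZS26} gives $\Omega(d)$ at error $c^d$ when the condition number is at
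least $4$. At that error it is larger than ours by a factor $\log d$. Ours holds at
condition number $2$ and keeps growing past $d$ as $\eps\to0$. None of these results
is used in our proofs.

\section{Preliminaries}

\paragraph{Function class.}
We write $|\cdot|$ for the Euclidean norm. Let $\F$ consist of the differentiable
$f:\R^d\to\R$ that are $1$-strongly convex and $2$-smooth, that is,
\begin{equation}\label{eq:class}
\tfrac12|a'-a|^2\le f(a')-f(a)-\langle\nabla f(a),a'-a\rangle\le|a'-a|^2
\qquad(a,a'\in\R^d).
\end{equation}
The minimizer of $f$ is $a^\star$. Let $\F_0\subset\F$ be the subclass with
$a^\star=0$ and $f(0)=0$. We use the standard fact that the gradient step
$a\mapsto a-\frac12\nabla f(a)$ is $\frac12$-Lipschitz. Applying \eqref{eq:class} at
$a^\star$ gives the tail bound
\begin{equation}\label{eq:tail}
\pi_f(|a-a^\star|>t)\le
\frac{e^{-t^2/4}\int e^{-|a|^2/4}\,\mathrm{d}a}{\int e^{-|a|^2}\,\mathrm{d}a}
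=2^de^{-t^2/4}.
\end{equation}

\paragraph{Oracle and algorithms.}
The model is that of \cite{ZWS25}. The oracle returns exact values of $f$, and
computation is free. Each round consists of $\poly(d)$ queries, chosen from fresh
randomness and the earlier queries and answers. The queries of one round must be
conditionally independent given the past. Our lower bound does not need this last
restriction, and it also allows gradient queries.

\paragraph{Initialization.}
The algorithm receives a point $a^0\sim\rho_0$, where $\rho_0$ does not depend on
$f$. The law $\rho_0$ is an \emph{$M$-warm start} for $f$ if $\rho_0\le e^M\pi_f$.
For example, by \eqref{eq:class}, $\normal(0,I_d/2)$ is a $d$-warm start for every
$f\in\F_0$.

\paragraph{Notion of complexity.}
An algorithm takes the number of rounds as an input. For a class $\mathcal G$, let
$\Comp(\mathcal G,\eps,\rho_0)$ be the least $r$ for which some randomized algorithm
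has the following property: for every $f\in\mathcal G$ there is $t\le r$ such that
its $t$-round output is within $\eps$ of $\pi_f$ in total variation. Here is the
statement under study.

\begin{claim}[{\cite[Theorem 4.1]{ZWS25}}]
For a constant $c\in(0,1)$ and all large $d$, the following holds. Given
$\alpha=\omega(1)$ and $\eps=O(c^d)$, there are $\gamma=O(d^{-\alpha})$ and an
$\widetilde O(d)$-warm start $\rho_0$, common to the whole class, such that
\begin{equation}\label{eq:claim}
\Comp(\F_0,\eps,\rho_0)\ge(1-\gamma)\frac{d}{\alpha\log^3d}.
\end{equation}
\end{claim}

In \cite{ZWS25} the normalization $a^\star=0$ appears in the proof and not in the
statement. Our refutation applies to every subclass of $\F$ that has a common warm
start, so it does not depend on this reading.

\section{Technical overview}\label{sec:overview}

\subsection{Existing techniques}\label{sec:existing}

\paragraph{The random partition argument and its gap.}
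The proof in \cite{ZWS25} hides a random partition $\mathcal P$ of the coordinates
in the potential. It defines a set $S_{\mathcal P}$ and bounds its target mass from
below by $\Omega(c^d)$. Lemma 4.3 there fixes the random bits of the algorithm and
argues that the output misses $S_{\mathcal P}$ with probability $1-d^{-\omega(1)}$
over $\mathcal P$. Section 4.1.2 there concludes that, for most $\mathcal P$, the
output law $\rho_{\mathcal P}$ satisfies $\rho_{\mathcal P}(S_{\mathcal P})=0$.

This does not follow, because the exceptional partitions depend on the random bits.
Averaging over the bits gives only
$\mathbb E_{\mathcal P}\,\rho_{\mathcal P}(S_{\mathcal P})\le d^{-\omega(1)}$, and the
bound obtained there is far larger than $c^d$. Indeed, an algorithm that ignores the
oracle and returns a standard Gaussian gives positive mass to every set of positive
volume.

\paragraph{Parallel simulation and rejection.}
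Picard iteration computes a whole Langevin path in few rounds
\cite{SL19,ACV24,ZS25}. Rejection on path space removes discretization error
\cite{BR05}; Chen et al.\ \cite{CCRZ26} apply it to the underdamped Langevin
diffusion, including with a proposal modelled on Picard iteration. The remaining
error comes from the initial law, and running the diffusion for longer reduces it to
$\eps$ only after time of order $\log(1/\eps)$. Fill's algorithm
\cite{Fill98,FMMR00} removes this kind of error by rejection. It runs a chain,
reconstructs the randomness that drives the reversed path, and accepts if that
randomness makes all starting points coalesce.

\subsection{Technical challenges and our methods}

Suppose that a trial succeeds with constant probability, reports whether it did, and
has error $e^{-L}$ conditionally on success. Then $O(L)$ parallel trials give error
$O(e^{-L})$ with no extra rounds. The difficulty is that $O(\log L)$ rounds of Picard
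iteration compute a path only to accuracy $1/\poly(L)$. We use two observations.

\begin{enumerate}
\item A Picard iterate depends on the noise in a triangular way. Its density is
therefore known exactly, whether or not the iteration has converged.
\item Describe a path by its final state and by the noise $\eta$ that drives its time
reversal. The reversed dynamics contracts, so $\eta$ alone almost determines the
initial state. As a result, the path density is within a constant factor of a
computable product: the target density of the final state, times a function of
$\eta$.
\end{enumerate}

One rejection step makes the product exact, and then $\eta$ is discarded. Numerical
errors affect only the acceptance probability. The second observation adapts Fill's
idea, with contraction in place of coalescence. Weighting a path against its reversal
is also the basis of \cite{Crooks98,Neal01}, and our recurrence is a form of the
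Langevin integrator of \cite{BBK84}.

The lower bound uses the polynomial method for decision trees \cite{NS94}. We hide
bits in disjoint bumps. Output probabilities are low-degree polynomials in these
bits, whereas target probabilities involve the reciprocal of the normalizing
constant.

\section{Upper bound for strongly log-concave sampling}

\begin{theorem}[\textbf{Logarithmically many rounds}]\label{thm:upper}
There is an absolute integer constant $L_0$ with the following property. Let
$\eps\in(0,1)$, $M\ge0$ and $L=\lceil d+M+\log(1/\eps)\rceil+L_0$. There is an
algorithm with $O(\log L)$ rounds of $O(L^7)$ value queries whose output is within
$\eps$ of $\pi_f$ in total variation, for every $f\in\F$ and every $M$-warm start
for $f$.
\end{theorem}

\begin{corollary}\label{cor:false}
Let $\rho_0$ be a $\poly(d)$-warm start for every member of
$\mathcal G\subseteq\F$, and let $\eps\ge\exp(-\poly(d))$. Then
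$\Comp(\mathcal G,\eps,\rho_0)=O(\log d)$. In particular, the Claim is false for
every $c\in(0,1)$.
\end{corollary}

\begin{proof}
Here $L=\poly(d)$. With $\eps=c^d$ and $\alpha=\log d$, inequality \eqref{eq:claim}
would require $(1-o(1))d/\log^4d$ rounds.
\end{proof}

In the rest of this section, $O(\cdot)$ hides absolute constants that do not depend
on $L_0$, and $L_0$ is taken large enough for the numerical inequalities to hold.
\emph{We assume $|a^\star|\le1$} until the paragraph ``Initial condition'' below.

\subsection{Construction of the sampler for Theorem~\ref{thm:upper}}

\paragraph{Parameters.}
Set
\[
h=L^{-4},\quad n=L^5,\quad \delta=L^{-8},\quad m=\lceil\log_2(1/\delta)\rceil,\quad
\lambda=1-h,\quad \sigma^2=\frac{1-\lambda^2}{h^2}\ge\frac1h .
\]
Let $g(a)$ be the forward-difference gradient of $f$ with increment $\delta/\sqrt d$.
It costs $d+1$ simultaneous queries, and $|g-\nabla f|\le\delta$ by
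\eqref{eq:class}. The map $b(a)=a-\frac12g(a)$ therefore satisfies
\begin{equation}\label{eq:b}
|b(a)-b(a')|\le\tfrac12|a-a'|+\delta,\qquad
|b(a)-a^\star|\le\tfrac12|a-a^\star|+\tfrac12\delta .
\end{equation}
For a \emph{state} $s=(a,v)\in\R^{2d}$, with position $a$ and velocity $v$, define
\[
H(s)=f(a)+\tfrac{1+\lambda^2}{2}|v|^2,\qquad \psi(s)=\tfrac12|s|^2-H(s).
\]
The function $H$ is $1$-strongly convex and $2$-smooth, and the position marginal of
$\pi_H\propto e^{-H}$ is $\pi_f$.

\paragraph{Paths.}
A \emph{path} is a sequence $x=(x_0,\dots,x_{n+1})$ in $\R^d$. Its states and its
norm are
\[
s_k(x)=(\bar x_k,v_k)=\Big(\frac{x_k+x_{k+1}}2,\ \frac{x_{k+1}-x_k}h\Big)
\quad(0\le k\le n),\qquad \|x\|=\max_k|s_k(x)| .
\]
Note that $|x_k|\le2\|x\|$ for all $k$. The reversed path $x^\dagger_k=x_{n+1-k}$ has
states $s_k(x^\dagger)=(\bar x_{n-k},-v_{n-k})$, so $\|x^\dagger\|=\|x\|$.
For $1\le k\le n$ put
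\[
(Dx)_k=\frac{x_{k+1}-2\lambda x_k+\lambda^2x_{k-1}}{h^2},\qquad
\Xi(x)_k=(Dx)_k-b(x_k).
\]
We call $\Xi(x)\in\R^{dn}$ the \emph{noise} of $x$. Given $s\in\R^{2d}$ and
$\xi\in\R^{dn}$, exactly one path has initial state $s$ and noise $\xi$. We
approximate it by Picard iterates $\Phi^j=\Phi^j(s,\xi)$, defined by $\Phi^0=0$ and
\begin{equation}\label{eq:picard}
s_0(\Phi^j)=s,\qquad (D\Phi^j)_k=b(\Phi^{j-1}_k)+\xi_k\qquad(j\ge1,\ 1\le k\le n).
\end{equation}
Each iterate costs one round of $n(d+1)$ queries.

\paragraph{One trial.}
\begin{enumerate}
\item Draw $s\sim\normal(0,I_{2d})$ and $\xi\sim\normal(0,\sigma^2I_{dn})$
independently.
\item Compute $x=\Phi^m(s,\xi)$, then $\eta=\Xi(x^\dagger)$, then
$y=\Phi^m(0,\eta)$.
\item Let $G$ be the event that $|s_n(x)|\le L$ and $\|y\|\le8L$. Outside $G$,
reject. On $G$, accept the point $\bar x_n$ with probability
$\min\{1,e^{\Delta-1}\}$, where
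\[
\Delta=\frac{|s|^2}2+\frac{|\xi|^2-|\eta|^2}{2\sigma^2}-H(s_n(x))-\psi(s_n(y)).
\]
\end{enumerate}
The sampler runs $15L$ independent trials in parallel. It returns the point of the
accepting trial with the smallest index, or $0$ if all trials reject.

The analysis needs three lemmas. The first says that Picard iteration recovers a path
from its noise, and forgets a wrong initial state. We use the following factorization
of $D$. For any path $z$, put $u_k=(z_{k+1}-\lambda z_k)/h$. Then
\begin{equation}\label{eq:factor}
z_{k+1}=\lambda z_k+hu_k,\qquad u_k=\lambda u_{k-1}+h(Dz)_k,\qquad
s_k(z)=\big(\tfrac12(z_k+z_{k+1}),\,u_k-z_k\big).
\end{equation}
Both updates are convex combinations. If $s_0(z)=(a,v)$, they start from
$z_0=a-\frac h2v$ and $u_0=a+(1-\frac h2)v$.

\begin{lemma}[\textbf{Contraction}]\label{lem:contract}
For every path $x$, every $s\in\R^{2d}$, $j\ge1$ and $0\le k\le n$,
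\[
\big|s_k\big(\Phi^j(s,\Xi(x))\big)-s_k(x)\big|
\le6\big(e^{-hk/4}|s-s_0(x)|+2^{-j}\|x\|+\delta\big).
\]
\end{lemma}

\begin{proof}
Let $z^j=\Phi^j(s,\Xi(x))-x$, with $u^j$ as in \eqref{eq:factor}. Put $\nu=1-h/4$,
$A=2|s-s_0(x)|$ and $B_j=2^{1-j}\|x\|+2\delta$. We show by induction on $j$, and for
fixed $j$ on $k$, that
\[
|z^j_k|\le A\nu^k+B_j\quad(j\ge0),\qquad
|u^j_k|\le\tfrac34A\nu^k+B_j\quad(j\ge1).
\]
For $j=0$ use $|x_k|\le2\|x\|$. For $j\ge1$ and $k=0$, both left sides are at most
$\sqrt2\,|s-s_0(x)|\le\frac34A$. For $k\ge1$, \eqref{eq:b} and the bound for $j-1$
give
\[
|(Dz^j)_k|=|b(x_k+z^{j-1}_k)-b(x_k)|\le\tfrac12A\nu^k+\tfrac12B_{j-1}+\delta
=\tfrac12A\nu^k+B_j .
\]
The two updates in \eqref{eq:factor} now preserve the bounds, because
$\frac34\lambda+\frac12h\le\frac34\nu$ and $\lambda+\frac34h=\nu$.
Finally $|s_k(z^j)|\le3(A\nu^k+B_j)$ by \eqref{eq:factor}, and $\nu\le e^{-h/4}$.
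\end{proof}

\begin{lemma}[\textbf{Bounded weight}]\label{lem:weight}
On $G$ we have $|\Delta|\le1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:contract} to the path $x^\dagger$ and the initial state $0$.
Since $|s_0(x^\dagger)|=|s_n(x)|$ and $2^{-m}\le\delta$, we get, on or off $G$,
\begin{equation}\label{eq:back}
|s_k(y)-s_k(x^\dagger)|\le6\big(e^{-hk/4}|s_n(x)|+\delta\|x\|+\delta\big).
\end{equation}
On $G$ this yields $\|x\|\le14L+6\delta\|x\|+6\delta$, and so $\|x\|\le15L$. Write
\[
\Delta=\underbrace{\psi(s)-\psi(s_n(y))}_{\Delta_1}
+\underbrace{\frac{|\Xi(x)|^2-|\eta|^2}{2\sigma^2}-H(s_n(x))+H(s)}_{\Delta_2}
+\underbrace{\frac{|\xi|^2-|\Xi(x)|^2}{2\sigma^2}}_{\Delta_3}.
\]
It suffices to show that each term is $O(1/L)$.

\emph{Recovering the initial state.} The state $s_n(x^\dagger)$ is $s$ with its
velocity negated, so $\psi(s_n(x^\dagger))=\psi(s)$. Since $hn=L$, \eqref{eq:back}
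gives $|s_n(y)-s_n(x^\dagger)|=O(L^{-7})$. Both states lie in the ball of radius
$15L$, where $|\nabla\psi|=O(L)$. Hence $\Delta_1=O(L^{-6})$.

\emph{Energy balance.} Using $2\lambda+h^2=1+\lambda^2$, we can write the two noises as
\begin{equation}\label{eq:noise}
\Xi(x)_k=\frac{v_k-\lambda^2v_{k-1}}h+\frac{g(x_k)}2,\qquad
\eta_{n+1-k}=\frac{\lambda^2v_k-v_{k-1}}h+\frac{g(x_k)}2 .
\end{equation}
Their difference is $h\sigma^2(v_k+v_{k-1})=2\sigma^2(\bar x_k-\bar x_{k-1})$. Their
sum is $(1+\lambda^2)(v_k-v_{k-1})/h+g(x_k)$. Taking the inner product gives
\[
\frac{|\Xi(x)_k|^2-|\eta_{n+1-k}|^2}{2\sigma^2}
=\frac{1+\lambda^2}2\big(|v_k|^2-|v_{k-1}|^2\big)
+\langle g(x_k),\bar x_k-\bar x_{k-1}\rangle .
\]
Both $\bar x_k$ and $\bar x_{k-1}$ are within $h\|x\|/2$ of $x_k$. By
\eqref{eq:class} at $x_k$, the last inner product equals
$f(\bar x_k)-f(\bar x_{k-1})+O(h^2L^2+\delta hL)$. The sum over $k$ telescopes, and
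$s_0(x)=s$. Hence $\Delta_2=O(nh^2L^2)=O(1/L)$.

\emph{Picard error.} Let $x'=\Phi^{m-1}(s,\xi)$, and let $\hat x$ be the path with
initial state $s$ and noise $\xi$. Lemma~\ref{lem:contract}, applied to $\hat x$,
bounds both $\|x-\hat x\|$ and $\|x'-\hat x\|$ by $12\delta(\|\hat x\|+1)$. As
$\|x\|\le15L$, it follows that $\|\hat x\|=O(L)$ and $\|x-x'\|=O(\delta L)$. By
\eqref{eq:picard} and \eqref{eq:b},
\[
|\Xi(x)_k-\xi_k|=|b(x'_k)-b(x_k)|=O(\delta L).
\]
Also $|\Xi(x)_k|=O(L/h)$ by \eqref{eq:noise}. Since $\sigma^{-2}\le h$, we obtain
$\Delta_3=O(n\delta L^2)=O(1/L)$.
\end{proof}

\begin{lemma}[\textbf{The event $G$ is likely}]\label{lem:likely}
$\mathbb P(G)\ge\frac12$.
\end{lemma}

\begin{proof}
If $\|x\|\le L$, then \eqref{eq:back} gives $\|y\|\le7L+6\delta L+6\delta\le8L$, so
$G$ occurs. We bound $\|x\|$ by comparing $x$ with the Gaussian path $w$ defined by
$s_0(w)=s$ and $Dw=\xi$.

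Let $\beta_j=\max_k|b(\Phi^{j-1}_k)|$. The path $z=\Phi^j-w$ has initial state $0$
and $|(Dz)_k|\le\beta_j$. By \eqref{eq:factor}, all $|z_k|$ and $|u_k|$ are at most
$\beta_j$, so $\|z\|\le3\beta_j$ and $|\Phi^j_k|\le2\|w\|+\beta_j$. By \eqref{eq:b} we
have $|b(a)|\le\frac12|a|+2$. Thus $\beta_1\le2$ and
$\beta_{j+1}\le\|w\|+\frac12\beta_j+2$. It follows that $\beta_m\le2\|w\|+4$ and
$\|x\|\le7\|w\|+12$.

Now apply \eqref{eq:factor} to $w$. Each coordinate of $w_0$ and $u_0$ is a centered
Gaussian of variance at most $2$. This bound persists for $u_k$, since $h\xi_k$ is
independent of $u_{k-1}$ and has coordinate variance $1-\lambda^2$. It persists for
$w_k$ by convexity. So each of the $2d(n+1)\le4L^6$ coordinates of the states of $w$
is a centered Gaussian of variance at most $8$. With probability at least
$1-8L^6e^{-\sqrt L/16}\ge\frac12$, all of them are at most $L^{1/4}$ in absolute
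value. In that case $\|w\|\le\sqrt2\,L^{3/4}$, and $\|x\|\le L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Law of an accepted point.}
Call a map \emph{triangular} if it has the form
\[
(\omega_0,\dots,\omega_n)\longmapsto
\big(T_k\omega_k+F_k(\omega_0,\dots,\omega_{k-1})\big)_{0\le k\le n},
\]
with fixed invertible matrices $T_k$ and Borel functions $F_k$. Such a map is a
bijection. By Fubini's theorem and translation invariance, it multiplies Lebesgue
measure by a constant.

Induction on $j$ and $k$ in \eqref{eq:picard} shows that, for $j\ge1$, the vector
$\Phi^j_{k+1}-h^2\xi_k$ depends only on $s,\xi_1,\dots,\xi_{k-1}$. Hence
$(s,\xi)\mapsto x$ is triangular, with first block $s\mapsto(x_0,x_1)$. The map
$x^\dagger\mapsto(s_0(x^\dagger),\eta)$ is triangular by the definition of $\Xi$.
Reversing a path and negating a velocity preserve Lebesgue measure. So
\[
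(s,\xi)\longmapsto(\zeta,\eta),\qquad \zeta=s_n(x),
\]
is a bijection that multiplies Lebesgue measure by a constant.

By Lemma~\ref{lem:weight}, the acceptance probability is exactly
$\mathbf 1_Ge^{\Delta-1}$. Conditionally on acceptance, the density of $(\zeta,\eta)$
is therefore proportional to
\[
e^{-\frac{|s|^2}2-\frac{|\xi|^2}{2\sigma^2}}\,e^{\Delta}\,\mathbf 1_G
=\Big[e^{-H(\zeta)}\mathbf 1_{\{|\zeta|\le L\}}\Big]\cdot
\Big[e^{-\frac{|\eta|^2}{2\sigma^2}-\psi(s_n(y))}\mathbf 1_{\{\|y\|\le8L\}}\Big].
\]
Because $y=\Phi^m(0,\eta)$, the second bracket depends only on $\eta$. Thus an
accepted $\zeta$ has \emph{exactly} the law $\pi_H$ conditioned on $|\zeta|\le L$.

\paragraph{Bound on the total variation distance.}
By \eqref{eq:tail} for $H$ in dimension $2d$, this conditional law is within
$4^de^{-(L-1)^2/4}\le e^{-L}$ of $\pi_H$. So an accepted point is within $e^{-L}$ of
$\pi_f$. By Lemmas~\ref{lem:weight} and~\ref{lem:likely}, each trial accepts with
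probability at least $e^{-2}/2>1/15$. All $15L$ trials reject with probability at
most $e^{-L}$. The output is therefore within $2e^{-L}$ of $\pi_f$.

\paragraph{Initial condition.}
We now remove the assumption $|a^\star|\le1$, which was not used in \eqref{eq:b}. By
the warm start and \eqref{eq:tail}, we have $|a^0-a^\star|\le L$ except with
probability $e^M2^de^{-L^2/4}\le e^{-L}$. Compute $a^{j+1}=b(a^j)$ for $m$ rounds.
Outside the exceptional event, \eqref{eq:b} gives
$|a^m-a^\star|\le\delta L+\delta\le1$. Run the sampler on $f(\cdot+a^m)$ and add $a^m$
to its output. The total error is at most $3e^{-L}\le\eps$.

\paragraph{Verification of the model.}
The point $a^m$ and the paths $x$ and $y$ take $m$ rounds each. One round gives
$\eta$, and one more gives the two values of $f$ in $\Delta$. To meet the conditional
independence requirement, we add an opening round that queries all the random seeds,
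written as independent points of $\R^d$. Every later query is then a deterministic
function of the past. In all there are $3m+3=O(\log L)$ rounds, each with at most
$15Ln(d+1)=O(L^7)$ queries. \qed

\section{Corrected lower bound}

The definition of $\Comp$ lets the stopping round depend on $f$. To cover this, we
state the bound for a list of algorithms, only one of which needs to succeed on each
input.

\begin{theorem}[\textbf{Total number of queries}]\label{thm:lower}
Let $\mathsf A_1,\dots,\mathsf A_J$ be randomized algorithms, where $\mathsf A_j$
makes at most $N_j$ queries to $(f,\nabla f)$, and let $K=\sum_j(N_j+1)$. Suppose
that for each $f\in\F_0$, the output of some $\mathsf A_j$ is within $\eps$ of
$\pi_f$ in total variation. Then $\eps\ge(CK)^{-3K}$ for an absolute constant $C$.
\end{theorem}

\begin{corollary}\label{cor:true}
Let $\rho_0$ be any initial law, for instance the warm start $\normal(0,I_d/2)$.
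\begin{enumerate}
\item[(i)] If $\log(1/\eps)=d^{\omega(1)}$, then
$\Comp(\F_0,\eps,\rho_0)\ge d^{\omega(1)}$ under any fixed polynomial bound on the
size of a round. In particular \eqref{eq:claim} holds.
\item[(ii)] If a sampler has error $O(c^d)$ on all of $\F_0$ after $r$ rounds of at
most $q$ queries, then $qr=\Omega(d/\log d)$. In particular, if $q=O(\log^2d)$ and
$\alpha=\omega(1)$, then $r\ge d/(\alpha\log^3d)$ for large $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Treat $a^0$ as internal randomness and as one extra query.
Theorem~\ref{thm:lower} says that $\log(1/\eps)\le3K\log(CK)$. For (ii), take $J=1$
and $K=qr+2$. For (i), suppose that $\Comp\le r$ with $q$ queries per round. List the
runs with $0,1,\dots,r$ rounds, so that $K\le(r+1)(qr+2)$. If $q$ and $r$ are
polynomially bounded, so is $\log(1/\eps)$.
\end{proof}

\subsection{Construction of the potentials for Theorem~\ref{thm:lower}}

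Let $\varphi(t)=t^3(1-t)^3$ on $[0,1]$ and $\varphi=0$ elsewhere. For $1\le i\le K$
put $\varphi_i(t)=K^{-2}\varphi(Kt-i+1)$. These bumps are positive on disjoint
subintervals of $[0,1]$. For $\theta\in\{0,1\}^K$ define
\[
f_\theta(a)=\tfrac34|a|^2+\sum_{i=1}^K\theta_i\varphi_i(a_1),
\]
where $a_1$ is the first coordinate of $a$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Verification of $f_\theta$.}
The function $\varphi$ is $C^2$. On $[0,1]$ we have $\varphi''=6\tau-30\tau^2$ with
$\tau=t(1-t)\in[0,\frac14]$, so $|\varphi''|\le\frac12$. Hence
$I_d\preceq\nabla^2f_\theta\preceq2I_d$. Also $f_\theta\ge0=f_\theta(0)$, so
$f_\theta\in\F_0$.

\paragraph{Target and output probabilities.}
Let $S=\{a:a_1\le0\}$ and $T\sim\normal(0,\frac23)$. The bumps are disjoint and vanish
on $S$, so
\[
\pi_{f_\theta}(S)=\frac1{2Z(\theta)},\qquad Z(\theta)=1-\sum_i\mu_i\theta_i,\qquad
\mu_i=\mathbb E\big[1-e^{-\varphi_i(T)}\big].
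\]
Since $\sum_i\mu_i\le\mathbb P(T>0)$, we have $\frac12\le Z\le1$ on $[0,1]^K$.
Moreover $\mu_i\ge c_0K^{-3}$ for an absolute $c_0>0$, because
$1-e^{-\varphi_i}\ge\varphi_i/2$, $\int\varphi_i=K^{-3}\int\varphi$, and the density
of $T$ is bounded below on $[0,1]$.

Let $p_j(\theta)$ be the probability that $\mathsf A_j$, run on $f_\theta$, returns a
point of $S$. The answer at a given point depends on at most one bit of $\theta$.
With its randomness fixed, $\mathsf A_j$ is therefore a decision tree of depth at
most $N_j$. The indicator of each leaf is a product of at most $N_j$ factors
$\theta_i$ or $1-\theta_i$. Summing over leaves and averaging shows that $p_j$ is a
polynomial of degree at most $N_j$.

\paragraph{Bound on the total variation distance.}
Expand $\prod_j(1-2Zp_j)=1-ZP$, where $P$ is a polynomial of degree less than $K$. At
each $\theta\in\{0,1\}^K$ every factor lies in $[-1,1]$, and the factor of a
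successful algorithm has absolute value at most $2Z\eps$. Hence $|1/Z-P|\le2\eps$ on
$\{0,1\}^K$.

Each monomial of $P$ misses a variable, so its alternating sum over the cube is zero.
The fundamental theorem of calculus, applied in each variable, now gives
\[
2^{K+1}\eps\ge\sum_{\theta\in\{0,1\}^K}\frac{(-1)^{K-\sum_i\theta_i}}{Z(\theta)}
=\int_{[0,1]^K}\frac{K!\,\mu_1\cdots\mu_K}{Z(\theta)^{K+1}}\,\mathrm d\theta
\ge(c_0K^{-3})^K .
\]
This proves the theorem. \qed

\section{Conclusions and future work}

For $1$-strongly convex and $2$-smooth potentials and rounds of polynomial size, the
almost linear bound of \cite[Theorem 4.1]{ZWS25} fails when $\log(1/\eps)$ is
polynomial in $d$. It holds when $\log(1/\eps)$ is superpolynomial, because of the
total number of queries alone.

We did not optimize the round size $O(L^7)$, and the least size that permits
$O(\log d)$ rounds at error $c^d$ remains to be found. Theorems 4.4, 4.5 and 5.1 of
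\cite{ZWS25} concern weakly log-concave, composite and box-constrained targets. Their
proofs use the step discussed in Section~\ref{sec:existing}, so they need new
arguments. Our sampler requires both smoothness and strong convexity, and we neither
prove nor refute those three statements.

\begin{thebibliography}{99}

\bibitem{ACV24} N.~Anari, S.~Chewi and T.-D.~Vuong.
Fast parallel sampling under isoperimetry. \emph{COLT}, 2024.

\bibitem{BR05} A.~Beskos and G.~O.~Roberts.
Exact simulation of diffusions. \emph{Annals of Applied Probability} 15, 2005.

\bibitem{BBK84} A.~Br\"unger, C.~L.~Brooks III and M.~Karplus.
Stochastic boundary conditions for molecular dynamics simulations of ST2 water.
\emph{Chemical Physics Letters} 105, 1984.

\bibitem{CCRZ26} F.~Chen, S.~Chewi, A.~Rakhlin and M.~S.~Zhang.
Exact simulation of diffusions and improved algorithms for log-concave sampling.
arXiv:2608.05022, 2026.

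\bibitem{Crooks98} G.~E.~Crooks.
Nonequilibrium measurements of free energy differences for microscopically reversible
Markovian systems. \emph{Journal of Statistical Physics} 90, 1998.

\bibitem{Dog26} E.~Dogariu.
Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.

\bibitem{Fill98} J.~A.~Fill.
An interruptible algorithm for perfect sampling via Markov chains.
\emph{Annals of Applied Probability} 8, 1998.

\bibitem{FMMR00} J.~A.~Fill, M.~Machida, D.~J.~Murdoch and J.~S.~Rosenthal.
Extension of Fill's perfect rejection sampling algorithm to general chains.
\emph{Random Structures \& Algorithms} 17, 2000.

\bibitem{Neal01} R.~M.~Neal.
Annealed importance sampling. \emph{Statistics and Computing} 11, 2001.

\bibitem{NS94} N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
\emph{Computational Complexity} 4, 1994.

\bibitem{SL19} R.~Shen and Y.~T.~Lee.
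The randomized midpoint method for log-concave sampling. \emph{NeurIPS}, 2019.

\bibitem{ZS25} H.~Zhou and M.~Sugiyama.
Parallel simulation for log-concave sampling and score-based diffusion models.
\emph{ICML}, 2025.

\bibitem{ZS26} H.~Zhou and T.~Suzuki.
On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

\bibitem{ZWS25} H.~Zhou, B.~Wang and M.~Sugiyama.
The adaptive complexity of parallelized log-concave sampling.
\emph{ICLR}, 2025. arXiv:2408.13045.

\end{thebibliography}
\end{document}
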